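# Online Paging with a Horizon-Free Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online paging with $M$ predictors of page arrival times, of which only one may be queried per round. For a cache of size $k$ and $T$ requests, Emek, Kutten and Shi obtained regret $O(\eta^{\min}+T^{2/3}kM^{1/2})$ against the offline optimum, where $\eta^{\min}$ is the number of errors of the best predictor. We remove the dependence on $T$ altogether and bring the coefficient of $\eta^{\min}$ arbitrarily close to $1$. For every $\varepsilon\in(0,1]$, with $n$ pages, our algorithm has regret at most
$$(1+\varepsilon)\,\eta^{\min}+O\Big(\frac{M\min\{k,\log\frac{2n}{\varepsilon k}\}+k\log M}{\varepsilon}\Big).$$
Conversely, for $k,M\ge 2$ and $n\ge 3k$, the additive term in any such guarantee is $\Omega((M+k\log M)/\varepsilon)$. When all predictors can be queried in every round, the optimal additive term is $\Theta(k\log M/\varepsilon)$.

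## 1 Introduction

A processor runs at full speed only while the data it needs is in a small cache, so much depends on the rule that decides what stays there. The *paging* problem [ST85] models this decision. There are $n$ pages and a cache that holds $k<n$ of them. In each round $t\in[T]$, a page $\sigma_t$ is requested. If it is in the cache, the round is a *hit* and nothing changes. Otherwise the round is a *miss*, and the algorithm loads $\sigma_t$ and evicts one page. The cost of an algorithm is its number of misses.

**NAT and the FitF Algorithm.** Append virtual requests $\sigma_{T+i}=i$ for $i\in[n]$. The *next arrival time* (NAT) of round $t\in[T]$ is
$$A_t=\min\{t'>t:\sigma_{t'}=\sigma_t\}.$$
The numbers $A_t$ are distinct, and for every $t$, at most $n$ rounds $s\le t$ have $A_s>t$. The offline algorithm FitF evicts the page whose next request is furthest away, and it is optimal [Bel66]. We write $\mathrm{OPT}_t$ for the optimal cost of the first $t$ requests, and $\mathrm{OPT}=\mathrm{OPT}_T$.

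**Regret.** The *regret* of an online algorithm is its expected cost minus $\mathrm{OPT}$, both starting from the same cache. A regret bound is *horizon-free* if it does not depend on $T$.

### 1.1 Machine Learned Predictions

Without information about the future, regret linear in $T$ is unavoidable. Emek, Kutten and Shi [EKS21] showed that a collection of forecasts gives sublinear regret, provided that one of them is mostly right. We work in their model.

**NAT Predictors.** There are $M\ge2$ predictors. In round $t$, predictor $j$ produces an integer $a_t^j\in(t,T+n]$ as its guess for $A_t$. Let
$$\eta^j=|\{t\in[T]:a_t^j\ne A_t\}|,\qquad \eta^{\min}=\min_j\eta^j. \tag{1}$$
The requests and predictions are arbitrary, but fixed in advance.

**Access Models.** With *full information* access, the algorithm receives all $M$ predictions of each round. With *bandit* access, it selects one predictor in each round and receives only that prediction. In both cases, the eviction of a round precedes its predictions.

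The main theorems of [EKS21] bound the regret by $O(\eta^{\min}+k+\sqrt{Tk\log M})$ with full information and by $O(\eta^{\min}+T^{2/3}kM^{1/2})$ with bandit access. These bounds grow with $T$ even if some predictor never errs. With full information, the dependence on $T$ has since been removed [EKMM24]. We address the remaining case.

> With one query per round, can an algorithm pay essentially one extra miss per error of the best predictor, plus an amount that does not depend on the horizon?

### 1.2 Our Contribution

We begin with one predictor that makes $\eta$ errors. For this case [EKS21] prove the bound $6\eta+5k$.

**Theorem 1.1.** *There is a deterministic algorithm,* Trust, *whose regret is at most $\eta+2k$.*

Our main result answers the question above.

**Theorem 1.2.** *For every $\varepsilon\in(0,1]$, there is a randomized online paging algorithm with bandit access whose regret is at most*
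$$(1+\varepsilon)\,\eta^{\min}+O\Big(\frac{M\Lambda+k\log M}{\varepsilon}\Big),\qquad \Lambda=\min\Big\{k,\ \log\frac{2n}{\varepsilon k}\Big\}.$$
*The algorithm knows neither $T$ nor $\eta^{\min}$.*

Taking $\varepsilon=1$ gives regret $O(\eta^{\min}+M\log(2n/k)+k\log M)$, and also $O(\eta^{\min}+kM)$ for every $n$. Regret never exceeds $T$, and $\min\{T,kM\}\le T^{2/3}(kM)^{1/3}$. So under the measure (1), the theorem implies the bandit bound of [EKS21] for all parameter values. If a bound $\bar\eta\ge\eta^{\min}$ is known, tuning $\varepsilon$ gives $\bar\eta+O(\sqrt{\bar\eta kM}+kM)$.

With full information, the term $M\Lambda$ disappears.

**Theorem 1.3.** *For every $\varepsilon\in(0,1]$, there is a randomized online paging algorithm with full information access whose regret is at most $(1+\varepsilon)\eta^{\min}+O(k\log M/\varepsilon)$.*

We complement both results with lower bounds.

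**Theorem 1.4.** *Let $k,M\ge2$ and $n\ge3k$. Suppose that an algorithm with bandit access has regret at most $\rho\,\eta^{\min}+R$ on all instances of all lengths. Then $R=\Omega(M+k\log M)$. If $\rho=1+\varepsilon$ with $\varepsilon\in(0,1]$, then $R=\Omega((M+k\log M)/\varepsilon)$. With full information, both statements hold with $k\log M$ in place of $M+k\log M$.*

In particular, no finite $R$ is possible for $\rho\le 1$. In the range of Theorem 1.4, Theorem 1.3 is tight. The additive term of Theorem 1.2 is tight up to a constant factor in each of the following cases:

- $n=O(k)$ and $\varepsilon$ is fixed;
- $M\log\frac{2n}{\varepsilon k}=O(k\log M)$, as for a large cache and few predictors;
- $k$ or $M$ is bounded, with $n$ and $\varepsilon$ arbitrary.

Whether the factor $\Lambda$ is needed in the other cases remains open.

**Technique.** The algorithm of [EKS21] follows one predictor for a whole epoch and loses $O(k)$ per epoch. We draw a new predictor in every round and pass the answers to Trust as a single stream. Only certain wrong answers, called *faults*, cause regret. Up to $n$ answers may await verification at once, for arbitrarily long, but fewer than $2k$ of them will turn out to be faults.

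The danger is that many pending faults come from one predictor, so that we pay $\Omega(k)$ to learn about that predictor alone. Some pending faults correspond to pages that Trust is protecting. We control these by *throttling* a predictor that is responsible for many protected pages. The other pending faults are invisible, and throttling can correlate them with later queries. We limit this correlation by rare *probes* that ignore the throttle. This costs a logarithm of $n/k$, where a union bound over time would cost $\log T$.

### 1.3 Related Work and Discussion

Paging with a NAT predictor was introduced by Lykouris and Vassilvitskii [LV18]. Their competitive ratio was improved by Rohatgi [Roh20] and Wei [Wei20].

After [EKS21], the closest work is that of Eliáš, Kaplan, Mansour and Moran [EKMM24]. Given $M$ predicted request sequences, the best of which is at Hamming distance $\mu$ from the input, they obtain regret $(5+6/k)\mu+(2k+1)\ln M$. They show that this is tight up to constant factors and describe an extension to NAT predictions. They also merge the predictors into one before running a paging algorithm, but their learner evaluates all predictors. Thus the new content of Theorem 1.3 and its lower bound is the leading constant and the trade-off in $\varepsilon$.

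Bandit access has been studied for metrical task systems, where predictors report states. Antoniadis et al. [ACEPS23] obtain $(1+\varepsilon)$-competitive algorithms. Coşa and Eliáš [CE25] obtain regret $O(H^{2/3})$ against a best predictor of cost $H$, and prove this tight up to logarithms for general task systems. These losses grow with the total cost, which can be linear in $T$ even when $\eta^{\min}=0$.

Our learner borrows several ideas from adversarial bandits.

- The implicitly normalized potential follows [AB09].
- Suppressing arms of small weight to get a small-loss bound follows [AAGO06]. Without delays, the optimal small-loss bound is due to Zhang [Zha26].
- The shape $M+k\log M$ is that of bandits with delay $k$ [CGM19, ZS20]. Our potential has a polynomial and an exponential part, like the hybrid regularizer of Zimmert and Seldin [ZS20].
- Comparison with a learner that receives its feedback immediately is a standard device; see [GJ21].

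The delayed-feedback bounds do not give Theorem 1.2, since here the number of outstanding observations can be as large as $n$.

### 1.4 Paper's Organization

Section 2 discusses the error measure. Section 3 analyzes Trust and proves Theorem 1.1. Sections 4.1 and 4.2 prove Theorems 1.2 and 1.3. Theorem 1.4 is proved in Appendix A.

## 2 Measurements of Prediction Errors

We use the count (1), under which the main theorems of [EKS21] are stated. It is at most $\sum_t|a_t^j-A_t|$, so our upper bounds also hold for the $L_1$ error.

The bounds of [EKS21] hold for a smaller count $\hat\eta^j$ as well. It includes only those wrong rounds that belong to a pair $s,t$ with $A_s<A_t$ and $a_s^j\ge a_t^j$. We do not claim Theorems 1.1–1.3 for $\hat\eta^j$: our algorithms use the values of the predictions, and the bandit algorithm compares values from different predictors. Section 4.2 does give regret $O(\min_j\hat\eta^j+k\log M)$ with full information.

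## 3 Single NAT Predictor

Trust receives one integer $a_t>t$ in each round. It maintains a set $H$ of *held* rounds, initially empty, and acts in round $t$ as follows.

- **(T1)** Remove from $H$ every $s$ with $a_s=t$.
- **(T2)** If $|H|=k$, remove a round $s$ with the largest $a_s$. We say that $s$ is *dropped*.
- **(T3)** On a miss, evict a page outside $\{\sigma_s:s\in H\}$.
- **(T4)** Receive $a_t$ and insert $t$ into $H$.

Let $H_t$ be the set $H$ after (T2). Since $|H_t|\le k-1$, step (T3) is always possible. Everything in this section holds for each stream $(a_t)$, however it was generated.

### 3.1 Definitions and Notations for Analysis

Let $S$ be the set of rounds that are never dropped. Let $S^*$ be the set of rounds $s$ such that $A_s\le T$ and FitF has a hit in round $A_s$. For $s\in S^*$, FitF keeps $\sigma_s$ from round $s$ to round $A_s$. After round $t$ it also holds $\sigma_t$, so
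$$|\{s\in S^*:s<t<A_s\}|\le k-1\qquad\text{for all }t\in[T]. \tag{2}$$

A round $s$ is a *late fault* if $s\in S^*$ and $a_s>A_s$. It is an *early fault* if $s\in S$, $a_s<A_s$ and $a_s\le T$. Put $d_s=\min\{a_s,A_s\}$. Every fault has $a_s\ne A_s$ and $d_s\le T$.

**Lemma 3.1.** *An online algorithm can decide whether $s$ is a fault in round $d_s$, before step (T4). For every $t$, fewer than $2k$ faults satisfy $s<t<d_s$.*

*Proof.* Early faults are recognized in (T1). For late faults we use a known property of FitF (see [EKMM24]). Its first $t$ rounds form a furthest-in-the-future run on $\sigma_1,\dots,\sigma_t$ for some tie-breaking, so they cost $\mathrm{OPT}_t$. Hence FitF has a hit in round $t$ exactly when $\mathrm{OPT}_t=\mathrm{OPT}_{t-1}$, which can be computed in round $t$.

An early fault with $s<t<d_s$ belongs to $H_t$. A late one is counted in (2). ∎

### 3.2 Reducing Cost Analysis to Fault Counting

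Let $I_s=\{t\in[T]:s<t<a_s\}$. Call a set $P$ of rounds *feasible* if every $t$ lies in at most $k-1$ of the intervals $I_s$, $s\in P$. Steps (T1) and (T2) are the classical greedy rule for interval scheduling [CL95, FN95]. We include the proof of its optimality.

**Lemma 3.2.** *Every feasible set $P$ satisfies $|P|\le|S|$.*

*Proof.* Go through the drops in chronological order. We keep $P$ feasible, of the same size, and free of the rounds dropped so far.

Suppose that $s\in P$ is dropped in round $t$. The intervals of the $k$ rounds then in $H$ all contain $t$, so one of these rounds, $s'$, is not in $P$. Replace $s$ by $s'$. Since $a_{s'}\le a_s$, no time $t'\ge t$ is covered more often than before. For $t'<t$, every member of the new set whose interval contains $t'$ belongs to $H_{t'}$. So the new set is feasible.

At the end, $P\subseteq S$. ∎

**Theorem 3.3.** *If the stream has $\phi$ faults, then the cost of* Trust *is at most $\mathrm{OPT}+\phi+2k$.*

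*Proof.* FitF has at most $|S^*|+k$ hits, since at most $k$ hits are first requests to a page.

By (2), deleting the late faults from $S^*$ leaves a feasible set. So $|S|$ is at least $|S^*|$ minus the number of late faults.

At most $k$ rounds of $S$ have $a_s>T$, since they are all held at the end. Any other $s\in S$ that is not an early fault has $A_s\le a_s\le T$. Such a round is in $H_t$ for all $s<t<A_s$, so Trust has a hit in round $A_s$. Thus Trust has at least $|S^*|-\phi-k$ hits. ∎

Since $\phi\le\eta$, Theorem 1.1 follows.

## 4 Multiple NAT Predictors

### 4.1 Bandit Access Model

Assume that $1/\varepsilon$ is an integer larger than a suitable absolute constant. We prove Theorem 1.2 with leading coefficient $1+O(\varepsilon)$, and the stated form follows by rescaling $\varepsilon$. All hidden constants are absolute. Set
$$K=\frac k\varepsilon,\qquad Q=\min\Big\{k,\Big\lceil\ln\frac{n}{\varepsilon^6k}\Big\rceil\Big\},\qquad B=K+\frac{MQ}{\varepsilon},\qquad c=150.$$
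The *probe rate* is $\lambda=\varepsilon^2k/n$ if $Q<k$, and $\lambda=0$ if $Q=k$.

**The Potential.** Define
$$f(x)=\begin{cases}1/x & x\ge K,\\ e^{1-x/K}/K & x\le K,\end{cases}\qquad u=-f'.$$
The function $f$ is convex and continuously differentiable, and it decreases strictly from $\infty$ to $0$. The derivative of $-\ln u$ is $2/x$ above $K$ and $1/K$ below $K$. Hence
$$u(x)\,e^{-2z/\max\{x,K\}}\le u(x+z)\le u(x)\qquad(x\in\mathbb R,\ z\ge0). \tag{3}$$

For $L\in\mathbb R^M$, let $F(L)$ be the unique $\theta$ with $\sum_j f(B+L_j-\theta)=M/B$. Put
$$x_j(L)=B+L_j-F(L),\qquad Z(L)=\sum_j u(x_j(L)),$$
$$w_j(L)=\frac{u(x_j(L))}{Z(L)},\qquad \alpha_j(L)=\frac{2}{\max\{x_j(L),K\}}.$$
Then $F(0)=0$, and implicit differentiation gives $\nabla F=w$, which is a probability vector. The function $F$ is concave, because its hypograph $\{(L,\theta):\sum_jf(B+L_j-\theta)\le M/B\}$ is convex.

**Lemma 4.1.** *For all $L$ and $j$:*

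*(a) $F(L)\le L_j+B+K\ln M$.*

*(b) $\alpha_j(L)\le2/K$ and $\sum_i\alpha_i(L)\le2\varepsilon/Q$.*

*(c) Let $z\in\mathbb R^M_{\ge0}$ and $\Delta=F(L+z)-F(L)$. Then $0\le\Delta\le\langle w(L),z\rangle$ and*
$$e^{-\alpha_j(L)z_j-2\Delta/K}\le\frac{w_j(L+z)}{w_j(L)}\le e^{4\Delta/K}.$$
*If $\Delta\le K/2$, then $\alpha_j(L+z)\le2\alpha_j(L)$.*

*Proof.* (a) We have $f(x_j)\le M/B\le M/K$, so $x_j\ge K(1-\ln M)$.

(b) We have $1/\max\{x,K\}\le f(x)$ and $\sum_if(x_i)=M/B\le\varepsilon/Q$.

(c) The bounds on $\Delta$ follow from monotonicity and concavity. The identity $x_j(L+z)=x_j(L)+z_j-\Delta$ gives the claim on $\alpha_j$. With (3), it also gives
$$u(x_j(L))\,e^{-\alpha_j(L)z_j}\le u(x_j(L+z))\le u(x_j(L))\,e^{2\Delta/K}.$$
Summing the upper bounds yields $Z(L+z)\le Z(L)e^{2\Delta/K}$. Summing the lower bounds and using Jensen's inequality yields $Z(L+z)\ge Z(L)e^{-2\langle w(L),z\rangle/K}$.

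Apply this last inequality to the pieces of finer and finer subdivisions of the segment from $L$ to $L+z$. Since $w=\nabla F$ is continuous, the limit is $Z(L+z)\ge Z(L)e^{-2\Delta/K}$. The bounds on the ratio follow. ∎

**The Algorithm.** Algorithm *Throttle and Probe* selects a predictor $j_t$ in each round and runs Trust on the stream $a_t=a_t^{j_t}$. It maintains a vector $L$, initially $0$, and divides time into *phases*. The first phase starts with round $1$. At the start of a phase it records
$$\bar F=F(L),\qquad \bar w=w(L),\qquad \beta_j=2\alpha_j(L),\qquad q_j=\lceil K\bar w_j/\varepsilon\rceil.$$
Predictors with $\bar w_j\ge2cQ\beta_j$ start the phase *awake*, and the others start it *asleep*. A sleeping predictor stays asleep until the phase ends. Neither $L$ nor the state of Trust is ever reset.

Round $t$ has five steps.

1. Perform (T1)–(T3). Consider each round $s$ of the current phase with $d_s=t$ that is a fault, or is a probe with $a_s\ne A_s$. *Charge* it to $j_s$ by adding $y_s$ to $L_{j_s}$. (Probes and $y_s$ are defined in step 5.) Let $L^t$ be the resulting vector and $w_t(j)=w_j(L^t)$.

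2. If $F(L^t)-\bar F\ge K/4$, or at least $K$ rounds of the current phase have been charged, start a new phase with round $t$.

3. Put $j$ to sleep if $w_t(j)<\max\{\varepsilon\bar w_j,\,cQ\beta_j\}$, or if at least $q_j$ rounds of the current phase have been charged to $j$.

4. For each awake $j$, let $h_t(j)$ be the sum of $y_s$ over the regular rounds $s\in H_t$ of the current phase with $j_s=j$. Set
$$\xi_t(j)=\beta_j\Big(h_t(j)+\frac{cQ}{w_t(j)}\Big),\qquad y_t(j)=\frac{e^{\xi_t(j)}}{w_t(j)}.$$
Call an awake $j$ *open* if $\beta_jh_t(j)\le1$. Let $V_t=\sum_{j\text{ open}}1/y_t(j)$.

5. Draw $J_t\in[M]\cup\{\bot\}$ with $\Pr[J_t=j]=\lambda\bar w_j$. If $J_t$ is an awake predictor, set $j_t=J_t$ and call the round a *probe*. Otherwise call it *regular*, and choose each open $j$ as $j_t$ with probability $1/(V_ty_t(j))$. Put $y_t=y_t(j_t)$, query $j_t$, and perform (T4).

Step 1 can be carried out online by Lemma 3.1. The next lemma shows, among other things, that step 5 is well defined.

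**Lemma 4.2.** *The following hold in every round $t$, with the parameters of its phase.*

*(a) $\alpha_j(L^t)\le\beta_j\le4/K$ and $\sum_j\beta_j\le4\varepsilon/Q$. For every round $s\le t$ of the phase, $w_t(j)\le e\,w_s(j)$. In particular, $w_t(j)\le e\,\bar w_j$.*

*(b) If $j$ is awake, then $1/w_t(j)\le y_t(j)\le e^3/w_t(j)$. Consequently, $y_s\le e^4/w_t(j_s)$ for every round $s\le t$ of the phase.*

*(c) $V_t\ge1-O(\varepsilon)\ge1/2$.*

*(d) A predictor that started the phase awake is still awake if no round of the phase has been charged to it.*

*Proof.* We use induction on $t$. After step 2, we have $F(L^t)-\bar F<K/4$, and fewer than $K$ rounds of the phase have been charged.

(a) This follows from Lemma 4.1(b) and (c).

(b) We show that $\beta_jh_t(j)\le2$. An awake predictor has $cQ\beta_j/w_t(j)\le1$, so this gives $0\le\xi_t(j)\le3$. The quantity $\beta_jh_t(j)$ is zero at the start of the phase. It increases only after a regular round $s$ with $j_s=j$. In that round it was at most $1$, and it increases by at most $\beta_jy_s\le e^3\beta_j/w_s(j)\le e^3/(cQ)\le1$. The consequence follows from (a).

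(c) We first bound the weight of the sleeping predictors, using (a). A predictor that sleeps because its weight was small, initially or in step 3, has $w_t(j)\le e(\varepsilon\bar w_j+2cQ\beta_j)$. These weights sum to $O(\varepsilon)$. The predictors that reached $q_j$ charges satisfy $\sum K\bar w_j/\varepsilon<K$, so their current weights sum to at most $e\varepsilon$.

An open predictor contributes $w_t(j)e^{-\xi_t(j)}\ge w_t(j)(1-\xi_t(j))$ to $V_t$. An awake predictor that is not open has $\xi_t(j)>1$. Therefore
$$V_t\ge\sum_{j\text{ awake}}w_t(j)\big(1-\xi_t(j)\big).$$
Finally, (a), (b) and $|H_t|<k$ give
$$\sum_{j\text{ awake}}w_t(j)\xi_t(j)\le\frac4K\,e^4k+cQ\sum_j\beta_j=O(\varepsilon).$$

(d) Lemma 4.1(c) with $z_j=0$ shows that the weight of $j$ has stayed at least $e^{-1/2}\bar w_j\ge\bar w_j/2$. So neither rule of step 3 has applied. ∎

Given the history before the draws of round $t$, Lemma 4.2 and step 3 imply
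$$\mathbb E\big[y_t\mathbf 1\{j_t=j,\ t\text{ regular}\}\big]\le\frac1{V_t},\qquad \mathbb E\big[y_t\mathbf 1\{j_t=j,\ t\text{ probe}\}\big]\le\lambda\bar w_j\frac{e^3}{\varepsilon\bar w_j}\le\frac{e^3\varepsilon k}{n}, \tag{4}$$
and
$$\Pr[j_t=j]\le\lambda\bar w_j+2w_t(j)\le7\bar w_j. \tag{5}$$

Let $F^*=F(L^T)$ be the final value of the potential.

**Lemma 4.3.** $\mathbb E[F^*]\le(1+O(\varepsilon))\,\eta^{\min}+B+K\ln M$.

*Proof.* A round $t$ can be charged to $j$ only if $j_t=j$ and $a_t^j\ne A_t$. The second condition holds on a fixed set of $\eta^j$ rounds. Summing (4) over this set gives $\mathbb E[L^T_j]\le(1+O(\varepsilon))\eta^j$. Now apply Lemma 4.1(a) to the best predictor. ∎

**Progress of the Potential.** We next show that most charged rounds raise $F$ by almost $1$.

Let $U_t$ be the set of rounds $s$ in the phase of $t$ such that $s<t<A_s$, and $s$ is a probe or belongs to $S^*$. For $j$ awake in round $t$, call the pair $(t,j)$ *crowded* if
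$$|U_t|>4k\qquad\text{or}\qquad\sum_{s\in U_t:\ j_s=j}y_s>6k+\frac{2e^4Q}{w_t(j)}. \tag{6}$$
Let $N$ be the total number of charged rounds. Let $N^{\mathrm{cr}}$ be the number of charged rounds $t$ for which $(t,j_t)$ is crowded.

**Lemma 4.4.** *In every execution, $F^*\ge e^{-O(\varepsilon)}(N-N^{\mathrm{cr}})$.*

*Proof.* We add up the charges in the order in which the queries were made. Let $\mathbf e_j$ be the $j$th unit vector. Let $\tilde L^t$ be the sum of $y_s\mathbf e_{j_s}$ over all rounds $s<t$ that are charged at some time. Then $\tilde L^1=0$, $\tilde L^{T+1}=L^T$, and $F(\tilde L^t)$ is nondecreasing in $t$.

Fix a charged round $t$ such that $(t,j)$ is not crowded, where $j=j_t$. For $r\in[0,y_t]$, put $z=\tilde L^t-L^t+r\mathbf e_j$.

The difference $\tilde L^t-L^t$ comes from rounds $s<t$ that are charged after round $t$. Such a round lies in the phase of $t$ and has $d_s>t$. If it is a probe or a late fault, it belongs to $U_t$. Otherwise it is a regular early fault and belongs to $H_t$. Lemma 4.2(b) and the failure of (6) now give
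$$\langle w_t,z\rangle\le e^4(|H_t|+|U_t|+1)\le5e^4k,\qquad z_j\le h_t(j)+6k+\frac{2e^4Q+e^3}{w_t(j)}.$$

Since $2e^4+e^3\le c$, Lemma 4.2(a) yields $\alpha_j(L^t)z_j\le\xi_t(j)+24\varepsilon$. By Lemma 4.1(c),
$$w_j(\tilde L^t+r\mathbf e_j)\ge w_t(j)\,e^{-\xi_t(j)-24\varepsilon-10e^4\varepsilon}=\frac{e^{-O(\varepsilon)}}{y_t}.$$
Integrating over $r$ gives $F(\tilde L^{t+1})-F(\tilde L^t)\ge e^{-O(\varepsilon)}$. ∎

**Crowded Rounds.** A given pair is unlikely to be crowded, but a phase can be arbitrarily long. The probes let us bound the total effect of crowding independently of this length.

**Lemma 4.5.** *Given the history up to the start of a phase, the expected contribution of that phase to $N^{\mathrm{cr}}$ is at most $k$.*

*Proof.* If $Q=k$, there are no probes, so $|U_t|<k$ by (2). The sum in (6) is then at most $e^4Q/w_t(j)$, and no pair is crowded. Assume from now on that $Q<k$.

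Condition on the history up to the start of the phase, in round $t_0$. This fixes $\bar w$, the numbers $q_j$, and the set $\mathcal A$ of initially awake predictors. Generate independent variables $J_{t_0},\dots,J_T$ in advance, with this phase's distribution. Those that fall after the end of the phase are not used by the algorithm. The regular draws use separate independent randomness.

Let $\mathcal G_t$ be the $\sigma$-field generated by the variables $J_s$ with $A_s\le t$. For $j\in\mathcal A$, define
$$m_t(j)=|\{s\in[t_0,T]:J_s=j,\ a_s^j\ne A_s,\ A_s\le t\}|.$$
For $t\in[t_0,T]$ and $j\in\mathcal A$, call $(t,j)$ *eligible* if $m_t(j)<q_j$ and fewer than $K$ predictors $i\in\mathcal A$ have $m_t(i)>0$. Eligibility of $(t,j)$ is $\mathcal G_t$-measurable.

**Claim 4.6.** *If round $t$ belongs to the phase and $j$ is awake in it, then $(t,j)$ is eligible.*

*Proof.* Predictor $j$ has been awake since $t_0$. So every round counted in $m_t(j)$ was a probe and has been charged to $j$. Step 3 then gives $m_t(j)<q_j$.

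Now let $m_t(i)>0$, and let $s$ be a round counted in $m_t(i)$. If $i$ was awake in round $s$, then $s$ has been charged to $i$. Otherwise, some round of the phase has been charged to $i$ by Lemma 4.2(d). Fewer than $K$ rounds of the phase have been charged, so there are fewer than $K$ such predictors. ∎

Below, $\sum'$ ranges over the fixed set of pairs $(t,j)\in[t_0,T]\times\mathcal A$ with $a_t^j\ne A_t$.

**Claim 4.7.** $\ \lambda\sum'\bar w_j\Pr[(t,j)\text{ is eligible}]\le3K/\varepsilon$.

*Proof.* The variable $J_t$ is independent of $\mathcal G_t$. So the left side is the expected number of eligible pairs $(s,j)$ with $a_s^j\ne A_s$ and $J_s=j$. For each $j\in\mathcal A$, the eligible rounds form an interval $[t_0,\tau_j]$. We split the pairs into two kinds.

First consider pairs with $A_s\le\tau_j+1$. These are counted in $m_{\tau_j+1}(j)$. Since the NATs are distinct, $\sum_im_t(i)$ grows by at most one per round. Hence $m_{\tau_j+1}(j)\le q_j$. For the same reason, with $\tau=\max_j\tau_j$, at most $K$ predictors have $m_{\tau+1}(j)>0$. Summing $q_j$ over these predictors bounds the number of such pairs by $K+K/\varepsilon$.

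Next consider pairs with $A_s>\tau_j+1$. The event $\{\tau_j=t\}$ is $\mathcal G_{t+1}$-measurable. At most $n$ rounds $s\le t$ have $A_s>t+1$, and their variables $J_s$ are independent of $\mathcal G_{t+1}$. So predictor $j$ has at most $\lambda n\bar w_j$ such pairs in expectation.

The total is at most $K+K/\varepsilon+\lambda n\le3K/\varepsilon$. ∎

Let $E_{t,j}$ be the event that $t$ belongs to the phase, $j$ is awake in round $t$, and $(t,j)$ is crowded.

**Claim 4.8.** $\ \Pr[E_{t,j}\mid\mathcal G_t]\le e^{-Q}/\varepsilon$.

*Proof.* Suppose that adapted variables $X_s\in[0,b]$ have conditional means whose sum is always at most $\mu$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum X_s/b)\le e^{2\mu/b}$. Hence
$$\Pr\Big[\sum X_s>2\mu+Qb\Big]\le e^{-Q}. \tag{7}$$

We apply (7), conditionally on $\mathcal G_t$, to the at most $n$ rounds with $t_0\le s<t<A_s$. The randomness of such a round is independent of $\mathcal G_t$ and the earlier history taken together. So (4) remains valid for it under this conditioning.

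First let $X_s$ indicate that $s$ is a probe of the phase. Here $b=1$ and $\mu=\lambda n\le k$. By (2) and (7), we have $|U_t|\le k+2k+Q\le4k$, except with probability $e^{-Q}$.

Next fix $b=2^i/\bar w_j$, with $i$ an integer and $1\le i\le\log_2(2e^4/\varepsilon)$. Let $X_s=y_s$ if $s$ belongs to the phase, $j_s=j$, $y_s\le b$, and $s$ is a probe or lies in $S^*$. Let $X_s=0$ otherwise. By (2) and (4), the conditional means sum to at most $2k+e^3\varepsilon k\le3k$. So $\sum X_s\le6k+Qb$, except with probability $e^{-Q}$.

If $t$ belongs to the phase and $j$ is awake, then $\varepsilon\bar w_j\le w_t(j)\le e\bar w_j$. One of the listed values of $b$ therefore lies between $e^4/w_t(j)$ and $2e^4/w_t(j)$. For this $b$, Lemma 4.2(b) shows that $\sum X_s$ equals the sum in (6).

Thus $E_{t,j}$ implies one of at most $1+\log_2(2e^4/\varepsilon)\le1/\varepsilon$ events, each of probability at most $e^{-Q}$. ∎

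Since $e^{-Q}\le\varepsilon^6k/n$, Claims 4.6 and 4.8 give
$$\Pr[E_{t,j}]\le\frac{\varepsilon^5k}{n}\Pr[(t,j)\text{ is eligible}].$$
The instance is fixed, so $E_{t,j}$ is determined before the draws of round $t$. By (5) and Claim 4.7, the expected contribution of the phase is at most
$${\sum}'\,7\bar w_j\Pr[E_{t,j}]\le7\cdot\frac{\varepsilon^5k}{n}\cdot\frac{3K}{\varepsilon\lambda}=21\varepsilon k\le k.$$
This proves Lemma 4.5. ∎

*Proof of Theorem 1.2.* Let $p$ be the number of times step 2 starts a new phase. Each completed phase raises $F$ by at least $K/4$ or has at least $K$ charged rounds. Hence
$$kp\le\varepsilon(4F^*+N).$$
Lemma 4.5 gives $\mathbb E[N^{\mathrm{cr}}]\le k(\mathbb E[p]+1)$. Together with Lemma 4.4,
$$\mathbb E[N]\le e^{O(\varepsilon)}\,\mathbb E[F^*]+\varepsilon\,\mathbb E[4F^*+N]+k.$$
Rearranging gives $\mathbb E[N]\le(1+O(\varepsilon))\mathbb E[F^*]+2k$.

A fault $s$ goes uncharged only if a phase starts in some round $t$ with $s<t<d_s$. By Lemma 3.1, there are thus at most $N+2kp$ faults. Theorem 3.3 and Lemma 4.3 bound the regret by
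$$(1+O(\varepsilon))\,\mathbb E[F^*]+O(k)\le(1+O(\varepsilon))\,\eta^{\min}+O\Big(\frac{MQ+k\log M}{\varepsilon}\Big).$$
Finally, $Q=O(\Lambda)$. ∎

### 4.2 Full Information Access Model

Like [EKS21], we combine algorithms by weighted majority, following Blum and Burch [BB00]. We use each algorithm's excess over the optimum as its loss, and we switch by the lazy rule of [GVW10].

**Theorem 4.9.** *For every $\varepsilon\in(0,1]$, any $M$ deterministic online paging algorithms with regrets $r_1,\dots,r_M$ can be combined into one with regret at most $(1+\varepsilon)\min_jr_j+O(k\log M/\varepsilon)$.*

*Proof.* To *follow* algorithm $j$, evict on each miss a page that $j$ does not hold after serving the request. Consider the number of pages held by $j$ and not by us. Each miss of $j$ raises it by at most one, and each of our misses lowers it by one. So following $j$ during an interval costs at most $k$ more than $j$ pays in it.

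Let $r_j(t)$ be the cost of $j$ in the first $t$ rounds minus $\mathrm{OPT}_t$, and let $\bar r_j(t)=\max_{0\le s\le t}r_j(s)$. Serving the first $s$ requests optimally and then following $j$ shows that $r_j(t)\ge r_j(s)-k$ for $t\ge s$. Hence $\bar r_j(t)-k\le r_j(t)\le\bar r_j(t)$.

Define $\ell_t(j)=\bar r_j(t)-\bar r_j(t-1)\in\{0,1\}$. Following $j$ in rounds $s+1,\dots,t$ costs at most
$$\mathrm{OPT}_t-\mathrm{OPT}_s+\sum_{s<v\le t}\ell_v(j)+2k. \tag{8}$$

Let $\gamma=\varepsilon/(8k)$ and $p_t(j)\propto(1-\gamma)^{\bar r_j(t-1)}$. Draw $j_1$ from $p_1$, and follow $j_t$ in round $t$. After the round, redraw from $p_{t+1}$ with probability $\gamma\ell_t(j_t)$, and otherwise keep $j_t$. By induction, $j_t$ has distribution $p_t$.

Put $\mathcal L=\sum_t\langle p_t,\ell_t\rangle$. The expected number of switches is at most $\gamma\mathcal L$, so (8) bounds the regret by $(1+2k\gamma)\mathcal L+2k$. Tracking the total weight gives $(1-\gamma)^{\bar r_j(T)}\le Me^{-\gamma\mathcal L}$ for every $j$. Thus $\mathcal L\le(1+\gamma)(r_j+k)+(\ln M)/\gamma$, and the theorem follows. ∎

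Running one copy of Trust per predictor proves Theorem 1.3. Running instead the algorithm Sim of [EKS21], whose regret is at most $6\hat\eta^j+5k$, gives the bound stated in Section 2.

## Appendix A: Regret Lower Bound

We embed the prediction of random bits in paging, so that a wrong prediction and a wrong decision have the same price. We then use the block argument of [BPS09] and the bandit argument of [ACFS02].

Fix $g\in\{1,k-1\}$. Take disjoint sets of pages $X,Y,Z,W$ of sizes $g,g,k-g,k$, where $W$ is the initial cache. Each letter also stands for the sequence of its pages in a fixed order. The input is a concatenation of *stages*. A stage with bit $b\in\{0,1\}$ is
$$X\,Y\,Z\ \ (Z\,Y_b)^{10k}\ \ (Z\,X)^{10k}\ \ W^{10k},$$
where $Y_1=Y$ and $Y_0$ consists of $g$ copies of the last page of $Z$. Call the prefix $XYZ$ the *opening*. Among all requests up to the end of the opening, only the $g$ requests to $Y$ in this opening have NATs that depend on $b$.

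In each stage, every predictor makes a *claim* about $b$. On these $g$ requests it outputs the NATs that correspond to its claim, and on all other requests it is exact. So $\eta^j$ is $g$ times the number of false claims of $j$.

Put $S_0=Z\cup X$ and $S_1=Z\cup Y$. Let $C$ be the algorithm's cache after the opening.

**Lemma A.1.** *In every execution, the algorithm's cost exceeds $\mathrm{OPT}$ by at least the sum of $|S_b\setminus C|$ over the stages.*

*Proof.* An offline algorithm can end each opening with cache $S_b$, by evicting only pages outside $S_b$. It then pays $(k+g)+gb+k$ for the stage and ends with cache $W$.

Call each block $(ZY)^{10k}$, $(ZX)^{10k}$ or $W^{10k}$ a *drill*. A drill *fails* if the online cache at its end differs from its set of $k$ pages. A failed drill has a miss in each of its $10k$ passes. A stage is *spoiled* if it contains a failed drill or immediately follows one.

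An unspoiled stage starts with cache $W$. The algorithm pays $k+g$ in the opening, at least $|S_b\setminus C|$ to reach $S_b$, at least $gb$ to go on to $S_0$, and at least $k$ to return to $W$. This is the required amount for the stage.

The required amount is always at most $5k$. Each failed drill lies in a spoiled stage, costs at least $10k$, and spoils at most two stages. So the failed drills pay for all spoiled stages. ∎

*Proof of Theorem 1.4.* The bits of the stages are independent and uniform. We average the assumed guarantee over the random instance. For $\varepsilon>1/16$, the second assertion follows from the first, so for the second we assume $\varepsilon\le1/16$.

*The term $k\log M$.* This part applies to both access models. Take $g=k-1$ and $h=\lfloor\log_2M\rfloor$ groups of $N$ stages each. Each predictor makes one fixed claim throughout each group, and all $2^h$ patterns occur.

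In each stage, $C$ is independent of $b$, and $|S_0\setminus C|+|S_1\setminus C|\ge g$. So the expected regret is at least $ghN/2$.

For $N=1$ we have $\eta^{\min}=0$, which gives $R\ge gh/2$. In general, some predictor claims the majority bit of every group. By Khintchine's inequality, a sum of $N$ independent uniform signs has expected absolute value at least $\sqrt{N/2}$. Hence $\mathbb E[\eta^{\min}]\le gh(N/2-\sqrt{N/8})$, and
$$R\ge gh\big(\sqrt{N/8}-\varepsilon N/2\big).$$
Choosing $N=\lfloor1/(8\varepsilon^2)\rfloor$ gives $R=\Omega(k\log M/\varepsilon)$.

*The term $M$.* Take $g=1$ and $N$ stages, and choose $j^*\in[M]$ uniformly. Claims are false independently, with probability $1/2-\delta$ for $j^*$ and $1/2$ for the other predictors. Let $N_j$ be the number of stages in which $j$ is queried on the opening request to $Y$.

The cache $C$ equals at most one of $S_0$ and $S_1$, and it depends on $b$ only through the one claim received. Given $j^*$ and the history before that claim, $C\ne S_b$ therefore has probability at least $1/2-\delta$ if $j^*$ is queried, and at least $1/2$ otherwise. So the expected regret is at least
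$$N/2-\delta\,\mathbb E[N_{j^*}],$$
while $\mathbb E[\eta^{\min}]\le N(1/2-\delta)$.

Let $P_j$ be the law of the algorithm's view given $j^*=j$. Let $P_0$ be its law when all claims are fair coin flips.

First take $\delta=1/2$ and $N=\lfloor M/2\rfloor$, so that $\eta^{\min}=0$. The laws $P_j$ and $P_0$ agree until a claim of $j$ is first requested. Hence $\Pr[N_{j^*}>0]\le N/M\le1/2$, and $R\ge N/4=\Omega(M)$.

Next take $\delta=4\varepsilon\le1/4$ and $N=\lfloor M/(32\delta^2)\rfloor\ge1$. By the chain rule,
$$\mathrm{KL}(P_0\,\|\,P_j)=-\tfrac12\ln(1-4\delta^2)\,\mathbb E_0[N_j]\le4\delta^2\,\mathbb E_0[N_j].$$
Pinsker's inequality and concavity of the square root give
$$\mathbb E[N_{j^*}]\le\frac NM+N\delta\sqrt{\frac{2N}{M}}\le\frac{3N}{4}.$$
Therefore $R\ge\delta N/4-\varepsilon N/2=\varepsilon N/2=\Omega(M/\varepsilon)$. ∎

## References

[AAGO06] C. Allenberg, P. Auer, L. Györfi, G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT 2006.

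[AB09] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.

[ACEPS23] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Mixing predictions for online metric algorithms. ICML 2023.

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[BB00] A. Blum, C. Burch. On-line learning and the metrical task system problem. Machine Learning, 2000.

[Bel66] L. Belady. A study of replacement algorithms for a virtual-storage computer. IBM Systems Journal, 1966.

[BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

[CE25] M. G. Coşa, M. Eliáš. Learning-augmented algorithms for MTS with bandit access to multiple predictors. ICML 2025.

[CGM19] N. Cesa-Bianchi, C. Gentile, Y. Mansour. Delay and cooperation in nonstochastic bandits. JMLR, 2019.

[CL95] M. Carlisle, E. Lloyd. On the k-coloring of intervals. Discrete Applied Mathematics, 1995.

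[EKMM24] M. Eliáš, H. Kaplan, Y. Mansour, S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413, 2024.

[EKS21] Y. Emek, S. Kutten, Y. Shi. Online paging with a vanishing regret. ITCS 2021; arXiv:2011.09439.

[FN95] U. Faigle, W. Nawijn. Note on scheduling intervals on-line. Discrete Applied Mathematics, 1995.

[GJ21] A. György, P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. ICML 2021.

[GVW10] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT 2010.

[LV18] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML 2018.

[Roh20] D. Rohatgi. Near-optimal bounds for online caching with machine learned advice. SODA 2020.

[ST85] D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. Commun. ACM, 1985.

[Wei20] A. Wei. Better and simpler learning-augmented online caching. APPROX/RANDOM 2020.

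[Zha26] M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

[ZS20] J. Zimmert, Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. AISTATS 2020.
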